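# GLiDE: Gradual Low-rank Discovery and Exploitation, and the Dimension-Free Regret of Bandit Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent tracks a martingale in $\mathbb R^d$, pays squared switching costs, and sees only noisy values of a quadratic hitting cost whose curvature matrix is unknown and has rank at most $r$. Bhuyan, Mukherjee and Wierman gave a dynamic regret bound of $O(rd^2T^{2/3})$ for rank-deficient costs. We determine how far its dependence on rank and dimension can be improved when the drift covariance is at most $I/d$ and the curvature and noise are at most one. The best coefficient of $T^{2/3}$ valid for all horizons is $\Theta(r^{7/12}d^{1/12}+r^{5/6})$. The best bound valid in all dimensions is $\Theta(\min\{T,\ r^{4/7}T^{5/7}+r^{5/6}T^{2/3}\})$, which is $\Theta(T^{5/7})$ at every fixed rank. Neither result has a logarithmic gap. The lower bounds hold for all algorithms, with Gaussian drift and i.i.d. noise. A new algorithm, GLiDE, attains them even under heavy-tailed drift and adversarial noise.

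## 1 Introduction

The controller of a large plant, such as a wind farm or the cooling system of a data center, has many actuators, a drifting target, and a price for every adjustment. Often only a few combinations of the actuators affect performance. A controller that knew these combinations could follow the target along them and ignore the rest. Finding them takes experiments, and experiments take movement.

Bhuyan, Mukherjee and Wierman [1] model this as smoothed online quadratic optimization with bandit feedback. Their algorithm SCaLE makes $\Theta(rd)$ random probes, estimates the rank-$r$ curvature matrix $A$, and then imitates the optimal policy of [2]. For $r<d$ they bound its regret by $O(T^{2/3})$.

Suppose that the noise, the total variance of an increment, and the nonzero eigenvalues of $A$ are of order one. Then the coefficient in their bound is of order $rd^2$ [1, proof of Corollary 1]. The guarantee improves on the $O(T)$ cost of following the target only when $T\gtrsim r^3d^6$. This leads to our question:

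> *How much of this dependence on rank and dimension is necessary, and what regret can be guaranteed when the dimension is arbitrary?*

The answer is governed by the horizon
$$T_0=r^{1/4}d^{7/4}+r\,d^{3/2}.$$
At horizon $T_0$, a policy that ignores all feedback is still minimax optimal up to a constant. Beyond $T_0$, learning gains a polynomial factor.

**Challenges.** Counting measurements does not locate this threshold, for two reasons.

**(i) Measurements have no fixed price.** Actions are unbounded, so a single probe can be arbitrarily informative. Travelling a distance $L$ over $n$ rounds costs only $L^2/n$, and one distant point can serve as the base for many probes. A lower bound must cover every combination of distance, speed and reuse.

**(ii) The posterior is not Gaussian.** Feedback is quadratic in a low-rank factor of $A$, and probes are adaptive. The agent may also use the feedback to correct its position without ever identifying $A$.

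**Contributions.**

(a) *Algorithmic:* GLiDE has expected regret $O(\sqrt{r/d}\,\min\{T,T_0^{1/3}T^{2/3}\})$ (Theorem 1). It needs no lower bound on the nonzero eigenvalues of $A$.

(b) *Lower Bound:* For small $r/d$ and $T\gtrsim d^{3/2}r^{-1/2}$, every algorithm has regret $\Omega(\sqrt{r/d}\,\min\{T,T_0\})$ (Theorem 2).

(c) *Tight Rates:* Together these give the two characterizations in the abstract, for every rank (Corollary 1). In particular, no dimension-free $O(T^{2/3})$ bound exists, even at rank one.

(d) *Analytical:* We prove two bounds on what a given cost can buy from adaptive quadratic measurements. Each accounts for one term of $T_0$ (Propositions 4 and 5).

## 2 Model and Preliminaries

Let $x_0=v_0=0$. In round $t\le T$ the player sees $v_t\in\mathbb R^d$ and chooses $x_t\in\mathbb R^d$. Write
$$u_t=x_t-v_t,\qquad \Delta_t=x_t-x_{t-1},\qquad w_t=v_t-v_{t-1},$$
so that $u_t=u_{t-1}-w_t+\Delta_t$. The player pays $\frac12\|u_t\|_A^2+\frac12\|\Delta_t\|^2$, where $\|u\|_A^2=u^\top Au$. The unknown matrix satisfies $0\preceq A\preceq I$ and $\operatorname{rank}A\le r$. The player knows $r,d,T$ and may randomize.

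**Definition 1.** The **stochastic environment** is a martingale $\{v_t\}$, independent of the player's random seed, with $\mathbb E[w_tw_t^\top\mid v_1,\dots,v_{t-1}]\preceq I/d$.

**Definition 2.** The **bandit feedback**, received after $x_t$ is played, is $y_t=\frac12\|u_t\|_A^2+\eta_t$ with $|\eta_t|\le1$. The noise may depend on $A$, on the past and on $x_t$, but not on future increments.

**Definition 3.** Let $\mathcal C=\mathbb E\sum_t(\|u_t\|_A^2+\|\Delta_t\|^2)$ be the expected *doubled cost*. Let $\mathcal C^*$ be its minimum over online policies that know $A$. The **dynamic regret** is $\mathrm{Regret}_T=\frac12(\mathcal C-\mathcal C^*)$. Its minimax value over all the above matrices, environments and noise is $R^*(T,d,r)$.

This is the model of [1] with conditional covariance bound $\Sigma=I/d$ and noise cap $\bar\eta=1$, so that $\operatorname{tr}\Sigma=1$ in every dimension. For $\Sigma=sI/d$ and general $\bar\eta$, rescaling space shows that the minimax regret lies between $\min\{s,\bar\eta\}R^*$ and $\max\{s,\bar\eta\}R^*$.

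Dynamic programming [2] gives
$$\mathcal C^*=\sum_{t=1}^T\mathbb E\,w_t^\top K_tw_t,\qquad K_t=I-(I+A+K_{t+1})^{-1},\quad K_{T+1}=0.\tag{1}$$
Here $w^\top K_tw$ is the least doubled cost of absorbing a single increment $w$ that arrives in round $t$. The matrix $K_t$ is at most the projection onto the range of $A$, so $\mathcal C^*\le Tr/d$.

The fixed point of the recursion is $K(A)$, where $K(a)=\frac12(\sqrt{a^2+4a}-a)$. This function is increasing and concave. It satisfies $K(a)^2=a(1-K(a))$, and hence $K(a)\le\sqrt a$.

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants.

## 3 Algorithms and Regret Guarantees

### 3.1 The GLiDE Algorithm

An $n$-round **glide** from $a$ to $a'$ starts at $u=a$. Numbering its rounds $1,\dots,n$, it plays
$$\Delta_i=\frac{a'-a}{n}+\sum_{l\le i}\frac{w_l}{n-l+1}.$$
It ends exactly at $u=a'$, whatever the drift does. A **jump** is a one-round glide.

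Half the difference of the feedback values at $u=z+z'$ and $u=z-z'$ is within $1$ of $z^\top Az'$. We call these two visits a **probe** of $(z,z')$.

**Algorithm 1 (GLiDE).** For $r\le d$, set
$$\delta=\min\{1,(T_0/T)^{2/3}\},\qquad \lambda=\frac{\delta r}{d},\qquad n=\big\lceil\sqrt{d/r}\,\big\rceil,\qquad \beta=\sqrt{\frac rd}+\frac{r^2}{d}.$$
If $T\le T_0$, put $\hat A=0$ and go to Step 3.

1. **Exploration.** Draw a uniformly random orthonormal basis $e_1,\dots,e_d$. Let $k=d_0=\min\{8r,d\}$ and $G_0=(e_1,\dots,e_k)$. Let $d_j=\min\{b\,d_{j-1},d\}$ for a large universal integer $b$, and let $J\ge0$ be the first index with $d_J=d$. In stage $j=1,\dots,J$, set
$$\epsilon_j=\frac{\delta}{\sqrt d}\Big(\frac{d_j}{d}\Big)^{3/4},\qquad L_j^2=\frac{\sqrt{r/\beta}}{\epsilon_j},\qquad h_j^2=\frac{\sqrt{\beta/r}}{\epsilon_j}.$$
   - For each $i\le d_j$, glide from $0$ to $L_je_i$ in $n$ rounds. Using jumps, probe $(L_je_i,h_jg)$ for every column $g$ of $G_{j-1}$. Jump back to $L_je_i$, and glide to $0$ in $n$ rounds.
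   - The probes estimate each $e_i^\top Ag$ within $1/(L_jh_j)=\epsilon_j$. Collect the estimates in a $d_j\times k$ matrix $Y_j$.
   - Let $G_j$ consist of $k$ orthonormal vectors in $\operatorname{span}(e_1,\dots,e_{d_j})$ whose span contains the columns of $Y_j$.

2. **Estimation.** Let $G=G_J$ and $h^2=\sqrt k/\lambda$. Using jumps, probe $(hg,hg')$ for all pairs of columns of $G$, and then jump to $0$. This estimates each entry of $H=G^\top AG$ within $1/h^2$. Let $\hat H$ be the positive semidefinite matrix nearest to this estimate in Frobenius norm, and put $\hat A=G\hat HG^\top$.

3. **Exploitation.** In every remaining round, play $x_t=x_{t-1}+K(\hat A+\lambda I)(v_t-x_{t-1})$.

A random basis direction has curvature at most $r/d$ on average, so GLiDE travels along it slowly and far. The columns of $G_j$ become better aligned with the range of $A$ from stage to stage, which strengthens the signal in the next stage.

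**Theorem 1.** *For all $T\ge1$ and $1\le r\le d$, GLiDE satisfies*
$$\mathrm{Regret}_T\lesssim\sqrt{r/d}\;\min\big\{T,\ T_0^{1/3}T^{2/3}\big\}.$$

### 3.2 Regret Lower Bound

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. If $d\ge C_0r$ and $T\ge C_0d^{3/2}r^{-1/2}$, then every algorithm has an instance on which*
$$\mathrm{Regret}_T\ge c\sqrt{r/d}\;\min\{T,T_0\}.$$
*In this instance $A$ has rank exactly $r$, with nonzero eigenvalues in $[1/16,1]$. The noise is i.i.d. The increments are i.i.d. $\mathcal N(0,I/d)$ up to round $\min\{T,T_0\}$ and zero afterwards.*

**Remark 1.** The regret decomposition in [1, Theorem 3] assigns a cost of order $rd$ to not knowing $A$. For $T\ge T_0$, Theorem 2 forces regret of order
$$Q:=T_0\sqrt{r/d}=r^{3/4}d^{5/4}+r^{3/2}d\ \ge\ r\,d^{7/6}.$$

### 3.3 Optimal Dependence on Rank and Dimension

**Corollary 1.**

*(a) For all $1\le r\le d$,*
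$$\sup_{T\ge1}\frac{R^*(T,d,r)}{T^{2/3}}\asymp r^{7/12}d^{1/12}+r^{5/6}.$$
*(b) For all $r,T\ge1$,*
$$\sup_{d\ge1}R^*(T,d,r)\asymp\begin{cases}r^{4/7}\,T^{5/7},& r\le T^{2/11},\\ r^{5/6}\,T^{2/3},& T^{2/11}\le r\le T^{2/5},\\ T,& r\ge T^{2/5}.\end{cases}$$

Part (b) needs the drift to be spread over many directions. A bound on its total variance is not enough.

**Theorem 3.** *Replace the covariance bound $I/d$ by $e_1e_1^\top$, which has the same trace. For all large $T$ and $d\ge T^9$, the minimax regret over rank-one projections $A$ is $\Omega(T)$.*

Both statements are proved in Appendix D.

## 4 Regret Analysis through the Posterior Curvature

### 4.1 Proof Sketch

The upper bound separates into phases. The next two propositions are proved in Appendix B.

**Proposition 1.** *Steps 1 and 2 have expected doubled cost $O(Q/\delta)$, and $\mathbb E\operatorname{tr}((I-GG^\top)A)\lesssim\delta r$.*

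**Proposition 2.** *If Step 3 begins after round $t_0$, its expected doubled cost exceeds $\sum_{t>t_0}\mathbb E\,w_t^\top K_tw_t$ by at most*
$$3T\sqrt\lambda+\frac{T}{d\sqrt\lambda}\,\mathbb E\operatorname{tr}((I-GG^\top)A)+\frac rd.$$
*When Steps 1 and 2 are skipped, this holds with $GG^\top=0$.*

*Proof of Theorem 1.* For $T\le T_0$, Proposition 2 and (1) give regret $O(T\sqrt{r/d})$. For $T>T_0$, the two propositions give
$$O\big(Q/\delta+T\sqrt{\delta r/d}\big)=O\big(\sqrt{r/d}\,T_0^{1/3}T^{2/3}\big).$$
If the horizon ends before Step 3, Proposition 1 alone suffices, because costs are nonnegative. ∎

For the lower bound we draw $A$ at random and study its posterior mean. The prior mean is about $(r/d)I$. A successful learner concentrates the posterior mean on $r$ directions, so that most of its eigenvalues become much smaller than $r/d$. We show that this cannot happen within the cost budget. We then show that an algorithm for which it has not happened pays order $\sqrt{r/d}$ per round, while the benchmark pays at most $r/d$.

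### 4.2 Main Analytical Contribution: Proof of Theorem 2

**The hard distribution.** Assume $d\ge C_0r$ with $C_0$ large. Let $\nu$ be the density of an $r\times d$ matrix with i.i.d. $\mathcal N(0,\frac1{4d})$ entries. By Fact 1 (Appendix A), all its singular values lie in $[\frac38,\frac58]$ with probability at least $\frac12$.

Choose a smooth $\chi:\mathbb R^{r\times d}\to[0,1]$ that equals one on this set, vanishes unless all singular values lie in $[\frac14,\frac34]$, and has $\|\nabla\chi\|_F\le10$. Such a function exists by mollification, since singular values are 1-Lipschitz.

Draw $U$ from the density $p\propto\chi^2\nu$ and set $A=U^\top U$. Then $p\le2\chi^2\nu$ and $\nabla\log p=-4dU+2\nabla\chi/\chi$. Therefore
$$\mathrm{KL}(p\|\nu)\le\log2,\qquad \mathbb E\|\nabla\log p(U)\|_F^2\le18rd^2+1600\le20rd^2.\tag{2}$$

Independently, let the $w_t$ be i.i.d. $\mathcal N(0,I/d)$, and let the $\eta_t$ be i.i.d. with density $\phi(z)=\cos^2(\pi z/2)$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$, and its score $\phi'/\phi$ has mean zero and variance $\pi^2$. In this section $\mathcal C$ includes the average over $U$.

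Call an algorithm **$\lambda$-undecided** if there is a $\sigma$-field $\mathcal H$ such that:

- all $x_t$ and $v_t$ are $\mathcal H$-measurable;
- with probability at least $\frac12$, the matrix $\mathbb E[A\mid\mathcal H]$ has at least $d/2$ eigenvalues of size at least $\lambda$.

**Proposition 3 (An undecided algorithm pays).** *If $\lambda\le1$ and $T\sqrt\lambda\ge128d$, then every $\lambda$-undecided algorithm has $\mathcal C\gtrsim T\sqrt\lambda$.*

*Proof.* Let $n=\lceil\lambda^{-1/2}\rceil$. Form $N=\lfloor T/(2n)\rfloor\ge T\sqrt\lambda/8\ge16d$ disjoint blocks of $2n$ consecutive rounds. Within a block, use the weights $\psi_i=\min\{i-1,2n+1-i\}/n$. Since $\psi_1=\psi_{2n+1}=0$, summation by parts gives
$$W:=\sum_{i=1}^{2n}\psi_iw_i=\sum_{i=1}^{2n}\big(\psi_i\Delta_i+(\psi_{i+1}-\psi_i)u_i\big).$$
We have $|\psi_i|\le1$ and $|\psi_{i+1}-\psi_i|\le\sqrt\lambda$. By Cauchy–Schwarz, for every path and every orthogonal projection $\Pi$,
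$$\sum_t\big(\lambda\|\Pi u_t\|^2+\|\Delta_t\|^2\big)\ge\frac1{4n}\sum_{l=1}^N\|\Pi W_l\|^2,\tag{3}$$
where $W_l$ is the vector of block $l$.

The $W_l$ are i.i.d. isotropic Gaussians with coordinate variance at least $n/(3d)$. By Fact 1, $\sum_lW_lW_l^\top\succeq\frac{Nn}{12d}I$ with probability at least $1-e^{-N/32}\ge\frac34$. On this event the right side of (3) is at least $N/96$, simultaneously for all $\Pi$ of rank at least $d/2$.

Let $M=\mathbb E[A\mid\mathcal H]$. Since the $u_t$ are $\mathcal H$-measurable,
$$\mathcal C=\mathbb E\sum_t(u_t^\top Mu_t+\|\Delta_t\|^2).$$
Take $\Pi$ to be the spectral projection of $M$ for $[\lambda,\infty)$. With probability at least $\frac14$, it has rank at least $d/2$ and the Gaussian event holds. Thus $\mathcal C\ge N/384$. ∎

**Proposition 4 (Reaching new directions is expensive).** *If $T\le2r^{1/4}d^{7/4}$ and $\mathcal C\le T\sqrt{r/d}$, then the algorithm is $(cr/d)$-undecided.*

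*Proof.* We enlarge the history by *disclosures*, which the algorithm does not see. A disclosure selects a unit vector $q$, determined by the history and orthogonal to all earlier selections, and appends $Uq$ to the history.

At any moment, let $\mathcal H$ be generated by the player's seed and by the increments, feedback values and disclosures so far. Let $P$ project onto the orthogonal complement of the disclosed directions. Define
$$\Psi=\nabla\log p(U)-\sum_s\frac{\phi'}{\phi}(\eta_s)\,Uu_su_s^\top,$$
where the sum runs over the feedback received so far. Set
$$\omega=10^4,\qquad \Lambda=\omega^2rd,\qquad \lambda=\frac{r^2}{\Lambda}=\frac{r}{\omega^2d},\qquad L^2=\frac{16\omega T}{d}.$$

Disclosures follow two rules.

- **(R1)** After $x_t$ is chosen and before $y_t$ arrives, let $\rho_t=\|Pu_t\|$. If $\rho_t>L$, disclose $q=Pu_t/\rho_t$.
- **(R2)** Before round 1 and after each feedback value, repeat the following while possible: disclose a unit vector $q$ in the range of $P$ with $\mathbb E[\|\Psi q\|^2\mid\mathcal H]>\Lambda$.

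Let $N_1$ and $N_2$ count the disclosures of each kind. There are at most $d$ in total.

*Step 1: undisclosed directions have posterior curvature.* Apply Bayes' rule one observation at a time. Given $\mathcal H$, the matrix $U$ lies in the affine space determined by the disclosures, and its density there is proportional to
$$p(U)\prod_s\phi\big(y_s-\tfrac12\|Uu_s\|^2\big).$$
This function is $C^1$ and compactly supported, and $\Psi$ is the gradient of its logarithm.

Fix $u\in\mathbb R^d$. Adding a multiple of $(Pu)^\top$ to row $i$ of $U$ preserves the affine space and changes $(Uu)_i$ at rate $\|Pu\|^2$. Integrating by parts in this direction and summing over $i\le r$ gives
$$\mathbb E[\langle\Psi Pu,Uu\rangle\mid\mathcal H]=-r\|Pu\|^2.$$
Whenever (R2) has finished, Cauchy–Schwarz therefore yields $r^2\|Pu\|^4\le\Lambda\|Pu\|^2\,\mathbb E[\|Uu\|^2\mid\mathcal H]$. That is,
$$\mathbb E[A\mid\mathcal H]\succeq\lambda P.\tag{4}$$
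Observing the next increment does not change the posterior. Hence $\lambda\,\mathbb E\rho_t^2\le\mathbb E\|u_t\|_A^2$.

*Step 2: counting (R1).* Let $\ell_t$ be the value of $\|Pu_t\|$ at the end of round $t$, with $\ell_0=0$. Disclosures only decrease this quantity, and (R1) resets it to zero. So
$$\ell_t^2+L^2\mathbf 1\{\text{(R1) applies in round }t\}\le\rho_t^2.$$
With $P$ taken at the start of round $t$,
$$\rho_t^2\le\|P(u_{t-1}-w_t)\|^2+2\rho_t\|\Delta_t\|,\qquad \mathbb E\|P(u_{t-1}-w_t)\|^2\le\mathbb E\ell_{t-1}^2+1.$$
Summing over $t$ and using Step 1,
$$L^2\,\mathbb EN_1\le T+\lambda^{-1/2}\,\mathbb E\sum_t(\lambda\rho_t^2+\|\Delta_t\|^2)\le T+\frac{\mathcal C}{\sqrt\lambda}\le2\omega T.$$
Thus $\mathbb EN_1\le d/8$.

*Step 3: counting (R2).* Use the potential $\|\Psi P\|_F^2$. By (2), its initial expectation is at most $20rd^2$.

When $y_t$ arrives, (R1) has ensured $\|Pu_t\|\le L$. The noise score is centered and independent of everything earlier. The expected potential therefore grows by
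$$\pi^2\,\mathbb E\big[\|Uu_t\|^2\|Pu_t\|^2\big]\le\pi^2L^2\,\mathbb E\|u_t\|_A^2.$$
Disclosing $q$ lowers the potential by exactly $\|\Psi q\|^2$. Under (R2), this drop has conditional expectation greater than $\Lambda$. Since the potential is nonnegative,
$$\Lambda\,\mathbb EN_2\le20rd^2+\pi^2L^2\mathcal C\le20rd^2+16\pi^2\omega\,T^2r^{1/2}d^{-3/2}\le(20+64\pi^2\omega)\,rd^2.$$
Thus $\mathbb EN_2\le d/8$.

By Markov's inequality, the final $P$ has rank at least $d/2$ with probability at least $\frac12$. Now apply (4). ∎

The next bound covers the second term of $T_0$. It rests on a scalar fact, proved in Appendix C: an informative observation must move the posterior mean.

**Lemma 1.** *Let $Z$ be integrable, let $\eta\sim\phi$ be independent of $Z$, and let $Y=Z+\eta$. Their mutual information satisfies*
$$\mathcal I(Z;Y)\lesssim\big(\mathbb E\,|\mathbb E[Z\mid Y]-\mathbb EZ|\big)^{2/3}.$$

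**Proposition 5 (A bit costs order $\sqrt r$).** *Let $\mathcal I$ be the mutual information between $U$ and everything the algorithm sees. Then*
$$\mathcal I\lesssim1+\mathcal C/\sqrt r.$$
*If $\mathcal C\le2r^{3/2}d$, the algorithm is $(cr/d)$-undecided.*

*Proof.* Assume $\mathcal C<\infty$. No disclosures are used here. Let $\mathcal H_t$ be generated by the seed, the whole drift path, and $y_1,\dots,y_t$. Then $u_t$ is $\mathcal H_{t-1}$-measurable.

Put $M_t=\mathbb E[A\mid\mathcal H_t]$. This matrix is positive definite because the posterior of $U$ has a density. Define
$$a_t=u_t^\top M_{t-1}u_t,\qquad X_t=\frac{u_t^\top M_tu_t}{a_t},\qquad \xi_t=\mathbb E\big[|X_t-1|\mid\mathcal H_{t-1}\big],$$
with $X_t=1$ if $u_t=0$. Note that $\mathbb E[X_t\mid\mathcal H_{t-1}]=1$, that $\xi_t\le2$, and that $\sum_t\mathbb Ea_t\le\mathcal C$.

*Step 1: information requires relative changes of the posterior mean.* The chain rule, Lemma 1 and Hölder's inequality give
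$$\mathcal I\lesssim\sum_t\mathbb E(a_t\xi_t)^{2/3}\le\mathcal C^{2/3}\Big(\sum_t\mathbb E\xi_t^2\Big)^{1/3}<\infty.\tag{5}$$

*Step 2: information controls a log-determinant.* Let $f(x)=x-1-\log x\ge0$, and let
$$F(M)=\operatorname{tr}f(M)=\operatorname{tr}M-d-\log\det M,\qquad \alpha=\frac r{4d}.$$
Gaussians maximize entropy for a given second-moment matrix. So a law on $\mathbb R^d$ with second-moment matrix $S$ has divergence at least $\frac12F(4dS)$ from $\mathcal N(0,\frac1{4d}I)$.

The measure $\nu$ is a product over rows. Superadditivity of divergence and convexity of $F$ show that the final posterior has divergence at least $\frac r2F(M_T/\alpha)$ from $\nu$. Its expected divergence from $\nu$ equals $\mathcal I+\mathrm{KL}(p\|\nu)$. By (2),
$$\mathbb EF(M_T/\alpha)\le\frac{2(\mathcal I+1)}{r}.\tag{6}$$
By Jensen's inequality, each $F(M_t/\alpha)$ is then integrable.

*Step 3: the log-determinant controls the relative changes.* Let $V_t=M_{t-1}^{-1/2}M_tM_{t-1}^{-1/2}$. Since $M_t$ is a martingale,
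$$\mathbb E\big[F(M_t/\alpha)-F(M_{t-1}/\alpha)\mid\mathcal H_{t-1}\big]=\mathbb E[-\log\det V_t\mid\mathcal H_{t-1}]=\mathbb E[F(V_t)\mid\mathcal H_{t-1}].$$
If $u_t\ne0$, then $X_t$ is a Rayleigh quotient of $V_t$. Convexity and nonnegativity of $f$ give $F(V_t)\ge f(X_t)$. Because $X_t$ has conditional mean one, Pinsker's inequality gives
$$\mathbb E[f(X_t)\mid\mathcal H_{t-1}]=\mathbb E[-\log X_t\mid\mathcal H_{t-1}]\ge\xi_t^2/2.$$
Summing over $t$ and using (6), we get $\sum_t\mathbb E\xi_t^2\le4(\mathcal I+1)/r$.

*Step 4: conclusion.* Substituting into (5) gives $\mathcal I\lesssim\mathcal C^{2/3}((\mathcal I+1)/r)^{1/3}$. Hence $\mathcal I\lesssim1+\mathcal C/\sqrt r$.

If $\mathcal C\le2r^{3/2}d$, then (6) gives $\mathbb EF(M_T/\alpha)\le Cd$. Each eigenvalue of $M_T/\alpha$ below $\varepsilon<1$ contributes at least $\log(1/\varepsilon)-1$ to $F$. For a small universal $\varepsilon$, the expected number of such eigenvalues is therefore at most $d/4$. Markov's inequality shows that the algorithm is $\varepsilon\alpha$-undecided. ∎

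**Completing the proof of Theorem 2.** First let $T\le T_0$. We claim that $\mathcal C\ge c_1T\sqrt{r/d}$ for a universal $c_1$ that does not depend on $C_0$.

We may assume $\mathcal C\le T\sqrt{r/d}$. By the definition of $T_0$, one of two cases holds.

- If $T\le2r^{1/4}d^{7/4}$, Proposition 4 applies.
- If $T\le2rd^{3/2}$, then $\mathcal C\le2r^{3/2}d$ and Proposition 5 applies.

In both cases the algorithm is $(cr/d)$-undecided. The horizon condition of Proposition 3 holds for large $C_0$, and the claim follows.

The benchmark has $\mathcal C^*\le Tr/d\le\frac12c_1T\sqrt{r/d}$ when $C_0\ge4/c_1^2$. So the regret averaged over $U$ is at least $\frac14c_1T\sqrt{r/d}$, and some $U$ in the support of $p$ has at least this regret.

If $T>T_0$, stop the drift after round $T'=\lfloor T_0\rfloor$ and apply the argument to the first $T'$ rounds. The horizon condition of Proposition 3 still holds, since $T'\ge d^{7/4}/2$ and $d\ge C_0$. Later costs are nonnegative, and (1) gives $\mathcal C^*\le T'r/d$. ∎

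## 5 Related Works

### 5.1 Smoothed Online Optimization and Bandit Control

With known costs, optimal algorithms for squared switching costs are available in adversarial [4] and martingale [2] environments. The bandit problem studied here was introduced in [1, 3]. SCaLE builds on matrix recovery from rank-one measurements [5]. The $\Omega(\sqrt T)$ bound stated in [1] concerns a restricted class of interpolation algorithms and does not quantify rank or dimension. Bandit linear control [6, 7] allows changing costs and has regret bounds polynomial in the dimension.

***Key Distinction.*** Our lower bound applies to every algorithm and lets the dimension grow with the horizon. We know of no earlier sharp dependence on $r$ and $d$ in this model.

### 5.2 Bandits with Low-Rank Quadratic Feedback

Bandit phase retrieval [8], bandit eigenvector problems [9] and bandit PCA [10] have similar feedback. Using a weakly aligned direction to amplify later measurements is an idea from [8, 9, 11]. The work [11] studies the resulting burn-in cost for ridge bandits. Step 1 of GLiDE is a variant of the noisy block power method [12], which [9] applied to bandits.

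***Key Distinction.*** Those problems have bounded actions and no switching costs. Here the learner chooses the size and speed of each probe and pays for both. GLiDE accordingly uses two speeds and runs the power method on growing sets of coordinates.

### 5.3 Lower Bounds from Posterior Fisher Information

Rajaraman and Han [13] prove lower bounds for bandit convex optimization by tracking the posterior Fisher information of a hidden matrix in each input direction and bounding its expected trace. The potential in Proposition 4 is of this kind, and (4) is a Cramér–Rao inequality.

***Key Distinction.*** With unbounded actions, one round can add unbounded Fisher information. Our disclosures remove distant probes from that accounting and are paid for by movement. Proposition 5 uses a different, self-bounding argument, for which we know no earlier source.

## 6 Concluding Remarks

The coefficient $rd^2$ in the $T^{2/3}$ guarantee of [1] can be lowered to $r^{7/12}d^{1/12}+r^{5/6}$ and no further. At fixed rank, removing the dimension raises the exponent to exactly $5/7$.

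These statements concern bounds that hold for all horizons or for all dimensions. For fixed $d$ and $T\gg T_0$, Theorems 1 and 2 do not match, and we do not claim that $2/3$ is the optimal exponent there. We also leave open the regime in which the noise cap is much smaller than $\operatorname{tr}\Sigma$.

## References

[1] N. Bhuyan, D. Mukherjee, A. Wierman. SCaLE: Switching cost aware learning and exploration. arXiv:2601.09042, 2026.

[2] N. Bhuyan, D. Mukherjee, A. Wierman. Best of both worlds guarantees for smoothed online quadratic optimization. ICML, 2024.

[3] N. Bhuyan, D. Mukherjee, A. Wierman. Estimate to decide: Matrix completion driven smoothed online quadratic optimization. Presented at NeurIPS, 2025.

[4] G. Goel, Y. Lin, H. Sun, A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. NeurIPS, 2019.

[5] T. T. Cai, A. Zhang. ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, 2015.

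[6] A. Cassel, T. Koren. Bandit linear control. arXiv:2007.00759, 2020.

[7] Y. J. Sun, S. Newman, E. Hazan. Optimal rates for bandit nonstochastic control. arXiv:2305.15352, 2023.

[8] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660, 2021.

[9] B. Huang, K. Huang, S. M. Kakade, J. D. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.

[10] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.

[11] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025, 2023.

[12] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[13] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

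[14] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[15] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

## Appendix A. Gaussian Matrix Basics

Let $X$ be an $m\times m'$ matrix of independent standard Gaussians, with $m\le m'$.

**Fact 1** [14, Theorem II.13]. For $t\ge0$, each of the events $s_{\min}(X)<\sqrt{m'}-\sqrt m-t$ and $s_{\max}(X)>\sqrt{m'}+\sqrt m+t$ has probability at most $e^{-t^2/2}$. In particular, $\mathbb E\|X\|^2\lesssim m'$.

**Fact 2** [15, Proposition 10.4]. If $m'-m\ge4$ and $t\ge1$, then
$$\mathbb P\Big(\|X^\dagger\|\ge\frac{e\sqrt{m'}}{m'-m+1}\,t\Big)\le t^{-(m'-m)}.$$
In particular, $\mathbb E\|X^\dagger\|^2\lesssim1/m'$ when $m'\ge8m$.

**Fact 3.** By rotational invariance, $(XX^\top)^{-1/2}X$ is uniform among matrices with orthonormal rows and is independent of $XX^\top$.

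## Appendix B. Phase-wise Analysis of GLiDE

### B.1 Proof of Proposition 1

**Cost.** During an $m$-round glide from $a$ to $a'$,
$$u_i=a+\frac im(a'-a)-\sum_{l\le i}\frac{m-i}{m-l+1}\,w_l.$$
Martingale increments are orthogonal, with $\mathbb E\|w_l\|^2\le1$ and $\mathbb E\|w_l\|_A^2\le r/d$. Conditionally on its start, the glide therefore has expected doubled cost at most
$$\frac{\|a'-a\|^2}{m}+m\max\{\|a\|_A^2,\|a'\|_A^2\}+1+\log m+\frac{m^2r}{d}.$$
The last term is at most $4$ for $m\le n$.

The basis is uniformly random, so $\mathbb E\|e_i\|_A^2\le r/d$. Also $\|g\|_A\le1$ for every unit vector $g$. Each index $i$ in stage $j$ uses two glides and $2k+1$ jumps. Their expected doubled cost is at most a constant times
$$\frac{L_j^2}{n}+(n+r)\frac rdL_j^2+rh_j^2+r+\log n\ \lesssim\ \beta L_j^2+rh_j^2+r+\log n\ =\ \frac{2\sqrt{r\beta}}{\epsilon_j}+r+\log n.$$
We have $d_j/d\le b^{-(J-1-j)}$ and $d^{3/2}\sqrt{r\beta}\le Q$. So Step 1 costs at most a constant times
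$$\frac{d^{3/2}\sqrt{r\beta}}{\delta}\sum_j(d_j/d)^{1/4}+d(r+\log n)\lesssim\frac Q\delta.$$
Step 2 costs $O(k^2(h^2+1))=O(r^{3/2}d/\delta)=O(Q/\delta)$.

**Accuracy.** If $J=0$, then $GG^\top=I$ and there is nothing to prove. Otherwise, work in the random basis. By Fact 3 we may write $A=U^\top U$ with $U=\Gamma X$. Here $X$ is an $r\times d$ standard Gaussian matrix and $\Gamma$ is a random $r\times r$ matrix.

Let $U_j$ and $X_j$ consist of the first $d_j$ columns of $U$ and $X$. Regard $G_j$ as a $d_j\times k$ matrix, and define
$$D_j=U_j(I-G_jG_j^\top)U_j^\top.$$
Then $D_0=0$ and $\operatorname{tr}D_J=\operatorname{tr}((I-GG^\top)A)$.

Let $\gamma_j\ge1$ be the least number with $X_jX_j^\top\preceq\gamma_jX_{j-1}X_{j-1}^\top$. Then
$$0\preceq D_j\preceq U_jU_j^\top\preceq\gamma_jU_{j-1}U_{j-1}^\top.$$
For every noise sequence, $Y_j=U_j^\top U_{j-1}G_{j-1}+E_j$ with $\|E_j\|_F\le\epsilon_j\sqrt{kd_j}$. Since $(I-G_jG_j^\top)Y_j=0$,
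$$\begin{aligned}\|E_j\|_F^2&\ge\|(I-G_jG_j^\top)U_j^\top U_{j-1}G_{j-1}\|_F^2\\&=\langle D_j,\ U_{j-1}U_{j-1}^\top-D_{j-1}\rangle\\&\ge\|D_j\|_F^2/\gamma_j-\|D_j\|_F\|D_{j-1}\|_F.\end{aligned}$$
Solving this quadratic inequality gives
$$\|D_j\|_F\le\gamma_j\big(\|D_{j-1}\|_F+\epsilon_j\sqrt{kd_j}\big).\tag{7}$$

The $\gamma_j$ are independent. Indeed, $\gamma_1,\dots,\gamma_{j-1}$ do not change when $X_{j-1}$ is multiplied on the left by an invertible matrix. They are thus functions of $(X_{j-1}X_{j-1}^\top)^{-1/2}X_{j-1}$. In contrast, $\gamma_j$ depends only on $X_{j-1}X_{j-1}^\top$ and the block $X'$ of new columns. Fact 3 gives the independence.

Moreover, $\gamma_j\le1+\|X_{j-1}^\dagger\|^2\|X'\|^2$. Facts 1 and 2 give $\mathbb E\gamma_j\le\kappa\,d_j/d_{j-1}$, for a universal $\kappa\ge1$ that does not depend on $b$.

Fix $b=\lceil(2\kappa)^4\rceil$. Unrolling (7),
$$\mathbb E\|D_J\|_F\le\sum_{j=1}^J\kappa^{J-j+1}\frac{d}{d_{j-1}}\,\epsilon_j\sqrt{kd_j}\le b\,\delta\sqrt k\sum_{j=1}^J\kappa^{J-j+1}(d_j/d)^{1/4}\lesssim\delta\sqrt r.$$
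Finally, $D_J$ is an $r\times r$ matrix, so $\operatorname{tr}D_J\le\sqrt r\,\|D_J\|_F$. ∎

### B.2 Proof of Proposition 2

The time $t_0$ is deterministic and $u_{t_0}=0$. Condition on the first $t_0$ rounds. Put $M=\hat A+\lambda I$ and $B=I-K(M)$.

Over an infinite horizon, Step 3 absorbs a single increment $w$ at doubled cost $w^\top\Xi w$, where
$$\Xi=\sum_{i\ge0}B^i\big(K(M)^2+BAB\big)B^i.$$
By orthogonality of the increments, Step 3 has expected doubled cost at most $\sum_{t>t_0}\mathbb E\,w_t^\top\Xi w_t$. Optimality of $K_t$ gives $\Xi\succeq K_t$. Using the covariance bound, the excess cost is at most
$$\frac1d\sum_{t=1}^T\operatorname{tr}(\Xi-K_t)=\frac Td\operatorname{tr}(\Xi-K(A))+\frac1d\sum_{t=1}^T\operatorname{tr}(K(A)-K_t).\tag{8}$$

**Second term of (8).** Consider an eigenvector of $A$ with eigenvalue $a>0$, and write $K=K(a)$. Along it, the recursion (1) gives
$$K-K_t=(1-K)(1-K_t)(K-K_{t+1}).$$
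Thus $0\le K-K_t\le K(1-K)^{T+1-t}$, and these terms sum to at most one. Zero eigenvalues contribute nothing. The second term is therefore at most $r/d$.

**First term of (8).** Let $S=B^2(I-B^2)^{-1}$. The identity $K(a)^2=a(1-K(a))$ shows that replacing $A$ by $M$ in the definition of $\Xi$ gives $K(M)$. It follows that
$$\operatorname{tr}\Xi=\operatorname{tr}K(M)+\langle S,A-M\rangle,\qquad 0\preceq S\preceq K(M)M^{-1}\preceq\lambda^{-1/2}I.$$

Projection onto the positive semidefinite cone is nonexpansive, so $\|\hat H-H\|_F\le k/h^2=\sqrt k\,\lambda$. The nuclear norm of $\hat H-H$ is then at most $k\lambda$. The matrix $S$ is block diagonal with respect to the span of $G$ and its complement. Hence
$$\langle S,A-M\rangle\le\langle S,A-\hat A\rangle\le k\sqrt\lambda+\lambda^{-1/2}\operatorname{tr}((I-GG^\top)A).$$

Let $\mu_i$ and $\hat\mu_i$ be the ordered eigenvalues of $H$ and $\hat H$. Cauchy interlacing gives $\operatorname{tr}K(A)\ge\sum_iK(\mu_i)$. The Hoffman–Wielandt inequality gives $\sum_i|\hat\mu_i-\mu_i|\le k\lambda$. Since $K$ is increasing and subadditive, with $K(a)\le\sqrt a$,
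$$\operatorname{tr}K(M)-\operatorname{tr}K(A)\le d\sqrt\lambda+\sum_{i\le k}\sqrt{|\hat\mu_i-\mu_i|}\le(d+k)\sqrt\lambda.$$

Insert these bounds into (8), use $k\le d$, and take expectations. When Steps 1 and 2 are skipped, the same proof applies with $k=0$. ∎

## Appendix C. Proof of Lemma 1

Let $s=\mathbb E|\mathbb E[Z\mid Y]-\mathbb EZ|$. Translate $Z$ so that $Y$ has median zero. Since $Y$ has a density, $\mathbb E\operatorname{sign}Y=0$.

For $0\le x\le1$ we have $\mathbb P(|\eta|<x)=x+\sin(\pi x)/\pi\ge x$. By symmetry of $\eta$,
$$s\ge\mathbb E[Z\operatorname{sign}Y]=\mathbb E\big[|Z|\,\mathbf 1\{|\eta|<|Z|\}\big]\ge\mathbb E\min\{Z^2,|Z|\}.\tag{9}$$
If $s=0$, then $Z=0$ and we are done. Otherwise put $\varepsilon=\min\{s,\frac12\}$ and $\phi_z=\phi(\cdot-z)$, and define the reference density
$$g(y)=(1-\varepsilon)\phi(y)+\frac{\varepsilon}{\pi(1+y^2)}.$$
The variational formula for mutual information gives $\mathcal I(Z;Y)\le\mathbb E\,\mathrm{KL}(\phi_Z\|g)$.

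For $D\ge1$ and $0\le x\le D$, we have $x\log x-x+1\lesssim(1+\log D)(\sqrt x-1)^2$. Integrating against $g$ gives the standard comparison
$$\mathrm{KL}(\phi_z\|g)\lesssim\big(1+\log\sup(\phi_z/g)\big)\int\big(\sqrt{\phi_z}-\sqrt g\big)^2.$$
The quantities on the right satisfy
$$\sup\frac{\phi_z}{g}\lesssim\frac{(1+|z|)^2}{\varepsilon},\qquad \int\big(\sqrt{\phi_z}-\sqrt\phi\big)^2\le\min\Big\{\frac{\pi^2z^2}{4},2\Big\},\qquad \int\big(\sqrt\phi-\sqrt g\big)^2\le2\varepsilon.$$
Since $\log(1/\varepsilon)\ge\log2$, it follows that
$$\mathrm{KL}(\phi_z\|g)\lesssim\big(\min\{z^2,1\}+\varepsilon\big)\log(1/\varepsilon)+\mathbf 1\{|z|>1\}\log(1+|z|).$$
The last term is $O(\min\{z^2,|z|\}^{2/3})$. Also, (9) gives $\mathbb E\min\{Z^2,1\}\le2\varepsilon$. By (9) and Jensen's inequality,
$$\mathcal I(Z;Y)\lesssim\varepsilon\log(1/\varepsilon)+s^{2/3}\lesssim s^{2/3}.\qquad∎$$

## Appendix D. Dimension-Free Consequences

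### D.1 Proof of Corollary 1

**Upper bounds.** We may assume $r\le d$. Theorem 1 gives
$$R^*(T,d,r)\lesssim\min\Big\{T\sqrt{r/d},\ \big(r^{7/12}d^{1/12}+r^{5/6}\big)T^{2/3}\Big\}.$$
This proves the upper bound in (a). Moreover,
$$\big(T\sqrt{r/d}\big)^{1/7}\big(r^{7/12}d^{1/12}T^{2/3}\big)^{6/7}=r^{4/7}T^{5/7}.$$
Hence $R^*\lesssim\min\{T,\ r^{4/7}T^{5/7}+r^{5/6}T^{2/3}\}$, which has the order stated in (b).

**Bounded parameters.** We always have $R^*\ge1/(32d)$. To see this, take $w_1=\pm d^{-1/2}e_1$, no later drift, and $A\in\{0,e_1e_1^\top\}$. The two optimal first moves differ by at least $1/(2\sqrt d)$, and the first move precedes all feedback. By strong convexity, the regret is at least half the squared error of that move. Averaging over the two matrices gives the bound. This handles bounded $d$ in (a) and bounded $T$ in (b).

**Lower bound in (a).** For $d\ge C_0^4$, apply Theorem 2 with rank $r'=\min\{r,\lfloor d/C_0\rfloor\}\asymp r$. Take $T=\lceil T_0\rceil$, with $T_0$ computed for $r'$. This gives $R^*/T^{2/3}\gtrsim\sqrt{r/d}\,T_0^{1/3}\asymp r^{7/12}d^{1/12}+r^{5/6}$.

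**Lower bound in (b).** Let $T$ be large and $r\le c_2T^{2/5}$, for a small universal $c_2$. Choose
$$d=\big\lceil\min\{T^{4/7}r^{-1/7},\ (T/r)^{2/3}\}\big\rceil.$$
Then $T\le T_0$, $d\ge C_0r$, and $C_0d^{3/2}\le3C_0T^{6/7}\le T$. Theorem 2 gives
$$R^*\gtrsim T\sqrt{r/d}\asymp r^{4/7}T^{5/7}+r^{5/6}T^{2/3}.$$
For larger $r$, use rank $\lfloor c_2T^{2/5}\rfloor$, which gives $R^*\gtrsim T$. ∎

### D.2 Proof of Theorem 3

Let the $w_t$ be i.i.d. $\mathcal N(0,e_1e_1^\top)$ and let $\lambda=10^{-6}$. Draw $j$ uniformly from $\{2,\dots,d\}$, and set
$$A=\theta\theta^\top,\qquad \theta=\sqrt\lambda\,e_1+\sqrt{1-\lambda}\,e_j.$$
By (1), $\mathcal C^*\le\lambda T$. The adversary reports $\frac12\lambda u_{t,1}^2$ whenever the noise cap allows it, and the true value otherwise.

Consider a reference run in which the algorithm always receives $\frac12\lambda u_{t,1}^2$. This run is independent of $j$. Let $\zeta\in\{0,\dots,T\}$ be the last round with $\sum_{t\le\zeta}\|\Delta_t\|^2\le T$ in this run.

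Then $\|x_t\|\le T$ for $t\le\zeta$. So at most $25T^7$ coordinates of the actions ever exceed $1/(5T^2)$ in absolute value by round $\zeta$. Also, $\max_t\|v_t\|\le T$ with probability at least $1-1/T$, by Kolmogorov's inequality. Since $d\ge T^9$, with probability $1-o(1)$,
$$\big|\,\|u_t\|_A^2-\lambda u_{t,1}^2\big|\le1/T\qquad\text{for all }t\le\zeta.$$

On this event, the true and reference runs take the same actions through round $\min\{\zeta+1,T\}$. If $\zeta<T$, the doubled cost exceeds $T$. If $\zeta=T$, then (3) with $\Pi=e_1e_1^\top$ bounds it below by $\frac1{4n}\sum_l\|W_l\|^2-1$.

The $\|W_l\|^2$ are i.i.d. with mean at least $n/3$, and there are $N\ge T\sqrt\lambda/8$ of them. By the law of large numbers, the bound is at least $T\sqrt\lambda/192-1$ with probability $1-o(1)$. For large $T$ we therefore have $\mathcal C\ge T\sqrt\lambda/400=2.5\,\lambda T$. The regret is at least $\frac34\lambda T$ for some $j$. ∎
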